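# Age-Optimal Allocations of Poisson Sources to Preemptive Servers Are Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several sensors can observe several sources, the freshness of the data at the monitor depends on which sensor observes which source. We study this choice for $m$ sources and $n$ parallel servers. Updates arrive as Poisson processes, every arrival preempts the update in service, and each server divides a fixed total arrival rate among the sources. Service times are positive, with an arbitrary distribution for each source-server pair. We prove that if the pairs in use contain a cycle, then an arbitrarily small change of rates lowers the average age of information of every source. Every Pareto-optimal allocation is therefore a forest: it uses at most $m+n-1$ of the $mn$ pairs, and this bound is attained. For identical servers, spreading each source evenly is the worst allocation with given per-source rates. It loses a factor of at most $1+1/e$, or $1.2240\ldots$ under exponential service, and both constants are sharp. We also characterize the feasible age vectors and show that minimizing the weighted sum of ages is strongly NP-hard.

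## I. Introduction

In environmental monitoring or market data distribution, the same quantity can often be reported by several independent devices. The quality of the reports is commonly measured by the age of information (AoI) [2], the time since the newest delivered update was generated. Javani, Zorgui and Wang [1] modeled such a system by $m$ sources and $n$ servers with Poisson arrivals and preemption in service. With multiple sources, they analyzed the homogeneous network, in which all servers sense a given source at the same rate. For two servers they also found the best homogeneous rates.

The model allows many other arrangements. With two sources and two servers, each server could give half of its updates to each source, or each source could have its own server. The first arrangement offers path diversity, and the second avoids obsolete deliveries. This paper asks *which servers should sense which sources*.

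We keep the Poisson arrivals, static rates and preemption rule of [1], and we allow general positive service times. Each server has a given total arrival rate, and we choose how to divide it. Our contributions are as follows.

- For arbitrary heterogeneous servers, every Pareto-optimal allocation is supported on a forest (Theorem 3). At most $m-1$ servers are shared, and at most $n-1$ sources are sensed by more than one server. This is the main result, and it also covers a class of nonlinear age penalties.
- For almost every choice of weights, all allocations minimizing the largest weighted AoI are spanning trees (Theorem 4).
- For identical servers, the homogeneous network is the worst allocation with given per-source rates (Theorem 1). We determine its largest possible loss (Theorem 2).
- We characterize the feasible age vectors by a search over trees (Theorem 5), and prove that minimizing the weighted sum is strongly NP-hard (Theorem 6).

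**Related work.** One server shared by several sources was studied in [3]. For a preemptive server with general service times, the average AoI was found in [4] and its moment generating function in [5]. The age in a parallel system is the minimum of the ages through its servers, a fact used in [6] to optimize routing for one source. These results are our starting point.

For several sources and servers, [7] analyzes two parallel queues and studies a routing game based on an upper bound for the AoI. In [8], each source has a dedicated server and access to one shared server, all non-preemptive, and the best division of the shared server solves a convex program. Sensing probabilities for correlated observations are optimized in [9]. Online scheduling is treated in [10], and a common pool of servers in [11]. To our knowledge, the structure of optimal rate matrices for the network of [1] has not been determined before.

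The idea of trading around a cycle comes from the division of goods under additive utilities, where every efficient utility vector can be realized on a forest [12, Lemma 1], [13]. AoI is not additive across servers, and without preemption the conclusion can fail (Example 2). The new ingredient is an inequality for the rate at which a source can exchange one preemptive server for another (Lemma 4).

Section II gives the model. Section III treats identical servers, Section IV treats heterogeneous servers, and Section V concludes. The lemmas are proved in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Vectors are in boldface. Convolution on $[0,\infty)$ is denoted by $*$, and a hat denotes the Laplace transform.

## II. System Model and Preliminaries

There are $m\ge2$ sources and $n\ge2$ servers. Server $j$ has total arrival rate $\lambda_j>0$. An *allocation* is a non-negative matrix $P=(p_{ij})$ with $\sum_i p_{ij}=1$ for each $j$. Fresh updates of Source $i$ reach Server $j$ as a Poisson process of rate $p_{ij}\lambda_j$. Their service times have distribution $G_{ij}$ on $(0,\infty)$. All arrival processes and service times are independent. A new arrival discards the update in service, whatever its source.

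For each source, the monitor keeps the delivered update with the latest generation time. Let $X_i$ be the stationary age of Source $i$, and let $\Delta_i(P)=\mathbb E X_i$. An allocation is *Pareto-optimal* if no other allocation lowers some $\Delta_i$ without raising another.

Call a pair $(i,j)$ a *link*. Let $S_{ij}(p,t)$ be the probability that, when $p_{ij}=p$, no update on this link is both generated and delivered in a given interval of length $t$. Since the servers are independent, we have, as in [6],

$$
\Pr[X_i>t]=\prod_{j=1}^nS_{ij}(p_{ij},t),\qquad \Delta_i(P)=\int_0^\infty\prod_{j=1}^nS_{ij}(p_{ij},t)\,dt. \tag{1}
$$

Define

$$
\nu_{ij}(dy)=\lambda_je^{-\lambda_jy}G_{ij}(dy),\qquad \theta_{ij}=\nu_{ij}((0,\infty)).
$$

We drop the indices when discussing one link. The first lemma collects basic facts. Its mean and transform are known [4], [5].

**Lemma 1.** *For $0\le p\le1$,*

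$$
S(p,t)=1-p\int_0^t\big(\nu*S(p,\cdot)\big)(u)\,du,\qquad \hat S(p,s)=\frac1{s+p\hat\nu(s)}. \tag{2}
$$

*The function $S$ is smooth and convex in $p$, and $S(p,t)\ge e^{-\lambda t}$. For $p>0$ and $k\ge0$,*

$$
\int_0^\infty S(p,t)\,dt=\frac1{p\theta},\qquad |\partial_p^kS(p,t)|\le k!\,(2/p)^kS(p/2,t). \tag{3}
$$

**Lemma 2.** *For $0\le p\le 1$,*

$$
H(p,t)\triangleq-\log S(p,t)=\sum_{k\ge1}p^kH_k(t), \tag{4}
$$

*where each $H_k$ is non-decreasing and convex, with $H_k(0)=0$. Moreover, $H_1(t)=\int(t-y)_+\,\nu(dy)$, and $H_2(t)>0$ for all large $t$.*

The non-negativity of the $H_k$ is a form of the alternating-sign property of Mayer coefficients for repulsive gases; see [14]. We also need their convexity in time.

Lemma 2 shows that $S$ is log-concave in $t$. It also gives $S\le e^{-pH_1}$, which decays exponentially for $p>0$. By (1) and (3), $\Delta_i$ is therefore finite unless row $i$ is zero, and it is smooth in the positive entries of that row. It is strictly decreasing in every entry of the row. By Fatou's lemma it is lower semicontinuous, so the minima considered below are attained.

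For exponential service with rate $\mu$, put $b=\lambda+\mu$. Then $\nu(dy)=\lambda\mu e^{-by}dy$, and differentiating (2) in $t$ gives

$$
S''+bS'+p\lambda\mu S=0,\qquad S(0)=1,\quad S'(0)=0. \tag{5}
$$

## III. Allocation in Networks with Identical Servers

In this section $\lambda_j=\lambda$ and $G_{ij}=G$ for all $i,j$. Write $x_i=\sum_jp_{ij}$, so that Source $i$ has total rate $\lambda x_i$. Let $\bar P$ be the homogeneous allocation with the same totals, $\bar p_{ij}=x_i/n$.

### A. Best and Worst Allocations

For $x>0$, define

$$
\phi(x)=\int_0^\infty S(1,t)^{\lfloor x\rfloor}\,S(x-\lfloor x\rfloor,t)\,dt .
$$

**Theorem 1.** *For identical servers and $x_i>0$,*

$$
\phi(x_i)\le\Delta_i(P)\le\Delta_i(\bar P). \tag{6}
$$

*Equality holds on the left exactly when row $i$ has at most one entry in $(0,1)$. It holds on the right exactly when row $i$ is constant.*

*Proof.* By Lemma 2, $\sum_jH(p_{ij},t)$ is a symmetric convex function of row $i$, and it is strictly convex for large $t$. On the polytope of rows in $[0,1]^n$ with sum $x_i$, it is smallest at the constant row and largest at the vertices. The vertices are the rows with at most one entry in $(0,1)$, and they are permutations of each other. For large $t$ there are no other minimizers or maximizers. Now apply (1). ∎

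**Corollary 1.** *Suppose the servers are identical.*

*(a) For $m=2$, the finite Pareto-optimal age pairs are exactly $(\phi(x),\phi(n-x))$ with $0<x<n$.*

*(b) Let $w_i>0$, and let $k_1,\dots,k_m$ be positive integers with sum $n$. Giving $k_i$ whole servers to each Source $i$ minimizes $\sum_iw_i\Delta_i$ if and only if*

$$
\max_i w_i|\phi'(k_i+)|\le\min_i w_i|\phi'(k_i-)|. \tag{7}
$$

*In particular, this holds for equal weights and $k_i=n/m$ when $m$ divides $n$.*

*Proof.* For $m=2$, an allocation that shares at most one server attains both lower bounds in (6). Since $\phi$ is strictly decreasing, (a) follows.

By Lemma 1, $\phi$ is convex between consecutive integers. It is continuous, and at an integer $k\ge1$ Lemma 2 gives

$$
|\phi'(k-)|=\int_0^\infty S(1,t)^k\,\partial_pH(1,t)\,dt>\int_0^\infty S(1,t)^kH_1(t)\,dt=|\phi'(k+)|.
$$

Hence $\phi$ is convex. If (7) holds, choose $\eta$ between its two sides. Then $w_i\phi(x_i)\ge w_i\phi(k_i)-\eta(x_i-k_i)$. Summing over $i$ and using (6) proves optimality.

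If (7) fails, then $w_i|\phi'(k_i+)|>w_l|\phi'(k_l-)|$ for some $i\ne l$. Moving a small share of one server from Source $l$ to Source $i$ lowers the objective. ∎

### B. The Loss of the Homogeneous Network

Define the increasing function

$$
\kappa(z)=\sum_{k\ge0}\prod_{l=1}^k\frac{z}{z+l},\qquad \kappa(1/4)=1+\frac15+\frac1{45}+\frac1{585}+\dots=1.2240\ldots
$$

For exponential service, let $c=\lambda\mu/b^2\le1/4$. Then $\theta=cb$ and $H_1(t)=c(bt-1+e^{-bt})$. For $p>0$, substituting $u=e^{-bt}$ and expanding the exponential gives

$$
p\theta\int_0^\infty e^{-pH_1(t)}dt=pc\int_0^1u^{pc-1}e^{pc(1-u)}du=\kappa(pc). \tag{8}
$$

**Lemma 3.** *Let $C=1+1/e$, or let the service be exponential and $C=\kappa(c)$. For all $p\in[0,1]$ and $x\ge0$,*

$$
\int_0^xe^{-pH_1(Ct)}dt\le\int_0^xS(p,t)\,dt .
$$

**Theorem 2.** *For identical servers and $x_i>0$,*

$$
\Delta_i(\bar P)\le(1+1/e)\,\Delta_i(P).
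$$

*For exponential service, the factor can be replaced by $\kappa(c)\le1.2240\ldots$. The first factor is the best possible over all $m,n$ and $G$. For each $\lambda$ and $\mu$, the factor $\kappa(c)$ is the best possible over all $m,n$.*

*Proof.* A non-increasing function with values in $[0,1]$ is a mixture of indicators of initial intervals. Lemma 3 therefore remains true when both integrands are multiplied by such a function and integrated over $[0,\infty)$. Replacing one factor at a time, we get

$$
\Delta_i(\bar P)\le\int_0^\infty e^{-x_iH_1(t)}dt=C\int_0^\infty\prod_je^{-p_{ij}H_1(Ct)}dt\le C\int_0^\infty\prod_jS(p_{ij},t)\,dt=C\Delta_i(P).
$$

For sharpness, let $m=n$ and let $P$ be the identity matrix, so that $\Delta_i(P)=1/\theta$. By (4) and dominated convergence, as $n\to\infty$,

$$
\frac{\Delta_i(\bar P)}{\Delta_i(P)}=\theta\int_0^\infty e^{-nH(1/n,t)}dt\longrightarrow\theta\int_0^\infty e^{-H_1(t)}dt.
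$$

For exponential service the limit is $\kappa(c)$ by (8). For the constant service time $1/\lambda$, we have $\theta=\lambda/e$ and $H_1(t)=\theta(t-1/\lambda)_+$, so the limit is $1+1/e$. ∎

## IV. Allocation in Heterogeneous Networks

### A. Overview

We now allow arbitrary $\lambda_j$ and $G_{ij}$, so the symmetry used in Section III is lost. We instead let one source exchange a share of one server for a share of another while its age stays fixed. The terms of this exchange improve as it proceeds, in either direction. A chain of exchanges around a cycle therefore releases part of a server in at least one of its two directions.

### B. Notations and Definitions

The *sensing graph* $\Gamma(P)$ is the bipartite graph on sources and servers whose edges are the links with $p_{ij}>0$.

Let $W_i$ be positive and log-concave on $(0,\infty)$ and bounded by a polynomial. The *cost* of Source $i$ is

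$$
J_i(P)=\mathbb E\int_0^{X_i}W_i(t)\,dt=\int_0^\infty W_i(t)\prod_jS_{ij}(p_{ij},t)\,dt .
$$

Taking $W_i=1$ gives $\Delta_i$. Other examples are $\mathbb EX_i^\alpha$ for $\alpha\ge1$ and $\mathbb E[1-e^{-\alpha X_i}]$ for $\alpha>0$. As in Section II, $J_i$ is finite on nonzero rows, smooth in the positive entries, strictly decreasing in each entry of row $i$, and lower semicontinuous.

### C. Main Result

**Lemma 4.** *Let $F(p,q)$ be $J_i$ as a function of two entries $p,q\in(0,1)$ of row $i$, with the other entries fixed. Its partial derivatives satisfy $F_p,F_q<0$ and*

$$
\frac{F_{pp}}{|F_p|}<\frac{F_{pq}}{|F_q|},\qquad \frac{F_{qq}}{|F_q|}<\frac{F_{pq}}{|F_p|}. \tag{9}
$$

The first inequality says that $|F_p|/|F_q|$ increases with $p$. The more of a server a source holds, the more it values that server relative to another.

**Theorem 3.** *Let the rates $\lambda_j>0$ and the distributions $G_{ij}$ on $(0,\infty)$ be arbitrary. If $\Gamma(P)$ contains a cycle, then every neighborhood of $P$ contains an allocation $P'$ with*

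$$
J_i(P')<J_i(P)\quad\text{for all } i\in[m].
$$

*Consequently, if $P$ is Pareto-optimal for the costs $J_i$, then $\Gamma(P)$ is a forest. It has at most $m+n-1$ links, at most $m-1$ shared servers, and at most $n-1$ sources that use more than one server.*

*Proof.* Write the cycle as $j_0,i_1,j_1,\dots,i_k,j_k=j_0$, where $k\ge2$ and Source $i_l$ uses Servers $j_{l-1}$ and $j_l$. Every server on the cycle is shared, so all entries on the cycle lie in $(0,1)$.

Fix $l$. Let $p$ and $q$ be the shares of Source $i_l$ at Servers $j_{l-1}$ and $j_l$, and let $F$ be as in Lemma 4. The implicit function theorem gives a smooth function $h_l$ near $0$ with $h_l(0)=0$ and

$$
F\big(p+\varepsilon,\;q-h_l(\varepsilon)\big)=F(p,q).
$$

Differentiating once gives $h_l'(0)=F_p/F_q>0$. Differentiating again gives

$$
h_l''(0)=\frac{F_p^2}{|F_q|}\left(\frac{2F_{pq}}{F_pF_q}-\frac{F_{pp}}{F_p^2}-\frac{F_{qq}}{F_q^2}\right)>0,
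$$

where the sign follows from (9).

By the chain rule, $h=h_k\circ\dots\circ h_1$ satisfies $h(0)=0$ and $h''(0)>0$. Thus $h(\varepsilon)+h(-\varepsilon)>0$ for small $\varepsilon\neq0$. At least one choice of $\varepsilon_0\in\{\varepsilon,-\varepsilon\}$ therefore has $h(\varepsilon_0)>\varepsilon_0$.

Set $\varepsilon_l=h_l(\varepsilon_{l-1})$. For every $l\in[k]$, add $\varepsilon_{l-1}$ to the share of Source $i_l$ at Server $j_{l-1}$, and subtract $\varepsilon_l$ from its share at Server $j_l$. For small $\varepsilon$ these shares remain in $(0,1)$, and no cost changes. The changes cancel at Servers $j_1,\dots,j_{k-1}$. At Server $j_0$ they leave an unused share $\varepsilon_k-\varepsilon_0>0$. Dividing it equally among all $m$ sources lowers every cost. The resulting allocation tends to $P$ as $\varepsilon\to0$.

A forest on $m+n$ vertices has at most $m+n-1$ edges. If $s$ servers are shared, the subforest on these servers and all sources has at least $2s$ edges and at most $s+m-1$ edges. Hence $s\le m-1$. The bound for sources is symmetric. ∎

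Because all costs fall strictly, the theorem applies to every minimizer of a positively weighted sum or maximum of the costs. It also applies when the $\lambda_j$ are optimized under constraints on the $\lambda_j$ alone, since the proof does not change them.

The bound $m+n-1$ is attained in every network.

**Theorem 4.** *Fix the $\lambda_j$ and $G_{ij}$. For Lebesgue-almost every $\mathbf w\in(0,\infty)^m$, the sensing graph of every minimizer of $\max_iw_i\Delta_i$ is a spanning tree.*

*Proof.* Let $P$ be a minimizer, with value $\tau<\infty$. If $w_i\Delta_i(P)<\tau$ for some $i$, we could take a small share from Source $i$ and divide it among the others, lowering the maximum. Hence

$$
\mathbf w=\big(\tau/\Delta_1(P),\dots,\tau/\Delta_m(P)\big). \tag{10}
$$

By Theorem 3, $\Gamma(P)$ is a forest. Fix a forest with at most $m+n-2$ edges. The allocations with exactly this graph, if there are any, form a relatively open subset of an affine space of dimension at most $m-2$. On this set, the right side of (10) is a smooth function of $(P,\tau)$, which has at most $m-1$ parameters. Its image has measure zero in $\mathbb R^m$. There are finitely many such forests. ∎

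### D. Feasible Ages and Complexity

Call $\mathbf d\in(0,\infty)^m$ *feasible* if some allocation has $\Delta_i\le d_i$ for all $i$. Theorem 3 reduces feasibility to at most $m$ monotone one-dimensional searches per spanning tree.

**Algorithm 1 (feasibility of $\mathbf d$).** For each spanning tree $T$ of the complete source-server graph, root $T$ at Server 1 and set all shares to zero. Visit the vertices, children before parents.

1. At Source $i$ with parent $j$, set $p_{ij}$ to the least value in $[0,1]$ for which (1) gives $\Delta_i\le d_i$. Reject $T$ if there is none.
2. At Server $j$, reject $T$ if the shares of its children sum to more than 1. Otherwise give the remainder to its parent, or to any source if $j$ is the root.

Return $P$ as soon as a tree is completed without rejection.

**Theorem 5.** *The vector $\mathbf d$ is feasible if and only if Algorithm 1 returns an allocation. Any returned allocation meets the targets.*

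*Proof.* A returned allocation meets the targets by construction. Conversely, suppose $\mathbf d$ is feasible. Let $P^*$ minimize $\sum_i\Delta_i$ on the compact set of allocations that meet the targets. By Theorem 3, $\Gamma(P^*)$ is contained in a spanning tree $T$.

Run the algorithm on $T$ and use induction from the leaves. A source that receives at least its $P^*$-shares from its children requests at most its $P^*$-share from its parent. A server whose children request at most their $P^*$-shares is not overdrawn, and leaves at least the $P^*$-share to its parent. Thus $T$ is not rejected. ∎

The number of trees can be exponential. We next show that the optimization problem is hard even for the servers of [1].

**Lemma 5.** *If row $i$ is nonzero, then $\Delta_i(P)\ge1/\sum_jp_{ij}\theta_{ij}$. Equality holds exactly when Source $i$ uses one server.*

**Theorem 6.** *Deciding whether some allocation has $\sum_iw_i\Delta_i$ at most a given integer is strongly NP-hard. Here $m$, $n$ and the positive integer weights are part of the input, and all servers may be exponential with $\lambda=\mu=2$.*

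*Proof.* In 3-PARTITION we are given integers $s_1,\dots,s_{3n}\in(L/4,L/2)$ with sum $nL$. The question is whether they split into $n$ groups of sum $L$. This problem is strongly NP-complete [15].

Take $m=3n$ and $w_i=s_i^2$. Since $\theta=1$ and $\sum_ix_i=n$, Lemma 5 and the Cauchy–Schwarz inequality give

$$
\sum_iw_i\Delta_i\ge\sum_i\frac{s_i^2}{x_i}\ge nL^2 .
$$

Equality holds throughout exactly when each source uses one server and $x_i=s_i/L$. Such an allocation exists if and only if the required partition does. ∎

### E. Cases with 2 Servers

**Example 1.** Take two exponential servers with $\lambda=\mu=1$. Let a source have shares $p,q$, with tails $S_1,S_2$. Integrate the derivatives of $S_1S_2$, $S_1'S_2$, $S_1S_2'$ and $S_1'S_2'$ over $[0,\infty)$ using (5). The four resulting linear equations give

$$
\Delta=\frac{2(8+p+q)}{8(p+q)+(p-q)^2}.
$$

With two sources, equal sharing gives AoI $9/4$, in agreement with [1]. Dedicated servers give AoI $2$. Here $|\phi'(1-)|=2$ and $|\phi'(1+)|=10/9$. By Corollary 1, dedicated servers minimize $w_1\Delta_1+w_2\Delta_2$ exactly when $5/9\le w_1/w_2\le9/5$.

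With three sources, consider the largest AoI. Equal sharing gives $13/4$. By Theorem 3, an optimal allocation has two sources that use one server each. They use different servers, since otherwise one of them has AoI at least 4. By (10), they hold the same share $x$, and

$$
\frac2x=\frac14+\frac1{1-x}.
$$

The optimal sensing graph is a path, and the optimal value is $(13+\sqrt{137})/8\approx3.088$.

**Example 2.** Replace the servers by identical non-preemptive ones of the kind used in [8]. Service is exponential with rate $\mu$. After each delivery, Server $j$ immediately samples Source $i$ with probability $p_{ij}$.

The age through one server is the elapsed service time $E$, which is exponential with rate $\mu$, plus an independent exponential time with rate $p\mu$. Its tail is $\mathbb E\,e^{-p\mu(t-E)_+}$. By Hölder's inequality, this is strictly log-*convex* in $p$ for $t>0$.

The right inequality in (6) is therefore reversed. Every Pareto-optimal allocation with finite ages is now homogeneous and uses all $mn$ links. For $m=n=2$ and $\mu=1$, dedicated servers still give AoI $2$, while equal sharing gives $11/6$. Thus Theorem 3 does not follow from the product form (1) alone.

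## V. Conclusion

For Poisson updates and parallel preemptive servers with given total rates, every age-optimal sensing graph is a forest, whatever the positive service times. Sensing a source through several servers is therefore useful for at most $n-1$ sources, however many sources there are. With identical servers, the homogeneous network is the worst choice for given per-source rates, although it loses at most a factor $1+1/e$.

Our exchanges can change the total rate of a source, so Theorem 3 does not cover routing problems in which those totals are prescribed. It would be interesting to find the optimal graphs in that setting, and to identify which other queueing disciplines satisfy (9).

## Appendix

*Proof of Lemma 1.* The other sources affect a link only through their arrival times. We may therefore give every arrival at the server a service time drawn from $G$, and mark arrivals independently with probability $p$. Call an arrival at time $u$ with service time $y$ *successful* if no arrival occurs in $(u,u+y]$. Let $N(t)$ count the successful arrivals with $0<u<u+y\le t$. Then

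$$
S(p,t)=\mathbb E(1-p)^{N(t)}.
$$

The count $N(t)$ is at most the number of arrivals in $(0,t]$. Hence $S\ge e^{-\lambda t}$ and $S$ is entire in $p$. Also $(-1)^k\partial_p^kS\ge0$ on $[0,1]$, which gives convexity. The Taylor expansion of $S(p/2,t)$ about $p$ has non-negative terms, which gives the bound in (3).

An arrival at $u>0$ discards any unfinished update. It is therefore the first marked successful arrival exactly when it is marked and successful, and no marked update was generated and delivered in $(0,u)$. These conditions involve disjoint parts of the Poisson process. Summing over this first arrival by the Mecke formula gives

$$
1-S(p,t)=\int_0^tS(p,u)\,p\lambda\int_{(0,t-u]}e^{-\lambda y}G(dy)\,du .
$$

This is the first equation in (2). Taking transforms gives the second, and letting $s\downarrow0$ gives the mean. ∎

*Proof of Lemma 2.* Let $r=p(\nu*S)/S$. By Lemma 1, $r$ is locally bounded and $H(p,t)=\int_0^tr$. Therefore $r=\Phi(r)$, where

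$$
\Phi(f)(t)=p\int_{(0,t]}\exp\Big(\int_{t-y}^tf(u)\,du\Big)\nu(dy).
$$

Set $r^{(0)}=0$ and $r^{(l+1)}=\Phi(r^{(l)})$. The map $\Phi$ preserves order, so $r^{(l)}$ increases to a limit $r^*\le r$. By monotone convergence, $r^*=\Phi(r^*)$. Thus $\exp(-\int_0^tr^*)$ is a bounded continuous solution of the integral equation in (2). It has the same Laplace transform as $S$, and so equals $S$.

Consider power series in $p$ whose coefficients are non-negative and non-decreasing in $t$. If $f$ is such a series, then so is

$$
\mathbf 1_{\{t\ge y\}}\exp\Big(\int_{t-y}^tf(u)\,du\Big)
$$

for each $y$, and hence so is $\Phi(f)$. Moreover, $\Phi$ preserves the coefficientwise order. Every $r^{(l)}$ is therefore such a series, and its coefficients increase with $l$. They are bounded by the value of $r$ at $p=1$. Monotone convergence gives $r^*=\sum_{k\ge1}p^kr_k$, with each $r_k$ non-negative and non-decreasing.

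Put $H_k(t)=\int_0^tr_k$. The first two coefficients are

$$
r_1(t)=\nu((0,t]),\qquad r_2(t)=\int_{(0,t]}\int_{t-y}^tr_1(u)\,du\;\nu(dy).
$$

The first gives the formula for $H_1$. The second is positive for large $t$, because $\nu$ is a nonzero measure on $(0,\infty)$. ∎

*Proof of Lemma 3.* The case $p=0$ is trivial. Fix $p>0$, write $S(t)=S(p,t)$ and $\tilde S=e^{-pH_1}$, and let

$$
D(x)=\int_0^x\big(S(t)-\tilde S(Ct)\big)dt .
$$

We must show that $D\ge0$.

**General service.** Since $D(0)=0$, it suffices to show that $D(x)\ge0$ whenever $D'(x)\le0$. This is a comparison of total-time-on-test type; see [16]. Fix such an $x$, and put

$$
\sigma=S(x),\qquad M=\int_0^xS,\qquad \alpha=p\,\nu((0,x]),\qquad \beta=p\int_{(0,x]}y\,\nu(dy).
$$

Since $\lambda ye^{-\lambda y}\le1/e$, we have $C\ge1+\beta$. If $\alpha=0$, then $S=1$ on $[0,x]$ and $D(x)\geq0$. Otherwise let $y_0=\beta/\alpha$.

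For $y\le x$ we have $\int_0^{x-y}S\le M-y\sigma$. Equation (2) then gives $1-\sigma\le\alpha M-\beta\sigma$, so

$$
CM\ge(1+\beta)\Big(\frac{1-\sigma}\alpha+y_0\sigma\Big)\ge y_0+\frac{1-\sigma}\alpha .
$$

The formula for $H_1$ gives $\tilde S(t)\le e^{-\alpha(t-y_0)_+}$. Since $D'(x)\le0$, it follows that $\sigma\le e^{-\alpha(Cx-y_0)_+}$. Therefore

$$
\int_0^{Cx}\tilde S\le y_0+\frac{1-e^{-\alpha(Cx-y_0)_+}}\alpha\le y_0+\frac{1-\sigma}\alpha\le CM,
$$

which says that $D(x)\ge0$.

**Exponential service.** Put $a=p\lambda\mu$. By (5), $r=-S'/S$ satisfies $r'=a-br+r^2$. The hazard rate of $\tilde S(Ct)$ is $\rho(t)=(Ca/b)(1-e^{-Cbt})$. Both vanish at $0$, and

$$
e^{-Cbt}\frac d{dt}\Big[e^{Cbt}(\rho-r)\Big]=(C^2-1)a-(C-1)br-r^2 .
$$

The right side is non-increasing, because $r$ is non-negative and non-decreasing.

Say that a function has type $(+,-)$ if it is non-negative before some point of $[0,\infty]$ and non-positive after it. This type is preserved by multiplication by a positive function and by integration from $0$. Hence $\rho-r$ has type $(+,-)$, and so does

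$$
\int_0^t(\rho-r)=\log\frac{S(t)}{\tilde S(Ct)}.
$$

Thus $D'$ has type $(+,-)$, and $D\ge\min\{D(0),D(\infty)\}$. Finally, (3) and (8) give

$$
D(\infty)=\frac{1}{p\theta}\Big(1-\frac{\kappa(pc)}{\kappa(c)}\Big)\ge0. \qquad ∎
$$

*Proof of Lemma 4.* By symmetry it suffices to prove the first inequality. Let $S(t)$ be the tail of the link with share $p$. Let $R(t)$ be the product of $W_i(t)$ and the tails of all other links of Source $i$, including the link with share $q$. Then $F=\int RS$, and $R$ is positive, log-concave and exponentially decaying. Lemmas 1 and 2 justify differentiation under the integrals below.

Let $g_1(t)$ and $g_2(t)$ be the derivatives of $H$ with respect to the share for the two links, evaluated at $p$ and $q$. By (4), each is non-decreasing, convex, zero at $t=0$, and positive for large $t$. In particular $F_p,F_q<0$, and

$$
\gamma_1(t)=g_1(t)/t,\qquad\gamma_2(t)=g_2(t)/t
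$$

are non-decreasing.

Let $\nu$ be the measure of the first link, and define

$$
A(t)=tS(t),\qquad B=-\partial_pS=\gamma_1A,\qquad K=\nu*S .
$$

Differentiating the transform in (2) with respect to $p$ gives, almost everywhere,

$$
B=\nu*S*S,\qquad \partial_p^2S=2K*B. \tag{11}
$$

Multiplication by $t$ obeys the product rule for convolutions. With $\nu^\circ(dy)=y\,\nu(dy)$, we obtain

$$
g_1A=tB=\nu^\circ*S*S+2K*A. \tag{12}
$$

The term $\nu^\circ*S*S$ is non-negative. It is positive for large $t$, because service times are positive.

Next define

$$
\psi(t)=\int_0^\infty K(u)\frac{R(t+u)}{R(t)}\,du .
$$

Since $R$ is log-concave, $\psi$ is non-increasing. For every $U\ge0$, Tonelli's theorem gives $\int R\,(K*U)=\int\psi RU$.

Let $Z=\int RA$, and let $\langle\cdot\rangle$ denote the mean under the probability density $RA/Z$. From the definitions and (11),

$$
|F_p|=Z\langle\gamma_1\rangle,\quad |F_q|=Z\langle\gamma_2\rangle,\quad F_{pq}=Z\langle g_1\gamma_2\rangle,\quad F_{pp}=2Z\langle\psi\gamma_1\rangle .
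$$

Integrating (12) against $R$ gives $2\langle\psi\rangle<\langle g_1\rangle<\infty$.

By Chebyshev's integral inequality, two non-decreasing functions have non-negative covariance, while a non-decreasing and a non-increasing function have non-positive covariance. Therefore

$$
\frac{F_{pp}}{|F_p|}=\frac{2\langle\psi\gamma_1\rangle}{\langle\gamma_1\rangle}\le2\langle\psi\rangle<\langle g_1\rangle\le\frac{\langle g_1\gamma_2\rangle}{\langle\gamma_2\rangle}=\frac{F_{pq}}{|F_q|}. \qquad ∎
$$

*Proof of Lemma 5.* Write $S_j(t)=S_{ij}(p_{ij},t)$. The product $\prod_jS_j$ decreases from 1 to 0. Integrating its derivative and using (2),

$$
1=\sum_jp_{ij}\int\nu_{ij}(dy)\int_0^\infty S_j(u)\prod_{k\ne j}S_k(u+y)\,du\le\Delta_i(P)\sum_jp_{ij}\theta_{ij}.
$$

If $p_{ik}=0$, then $S_k\equiv1$. If $p_{ik}>0$, then $S_k(u+y)<S_k(u)$ for all $y>0$ and all large $u$, by Lemma 2. Equality therefore holds exactly when one entry of the row is positive. ∎

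## References

[1] A. Javani, M. Zorgui, and Z. Wang, "Age of information for multiple-source multiple-server networks," arXiv:2106.07247, 2021.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[4] E. Najm and E. Telatar, "Status updates in a multi-stream M/G/1/1 preemptive queue," arXiv:1801.04068, 2018.

[5] M. Moltafet, M. Leinonen, and M. Codreanu, "Moment generating function of age of information in multi-source M/G/1/1 queueing systems," arXiv:2201.10991, 2022.

[6] A. Bhati, S. R. B. Pillai, and R. Vaze, "On the age of information of a queuing system with heterogeneous servers," arXiv:2109.05752, 2021.

[7] J. Doncel and M. Assaad, "Age of information in a decentralized network of parallel queues with routing and packets losses," arXiv:2002.01696, 2020.

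[8] S. Liyanaarachchi, S. Ulukus, and N. Akar, "Scheduling policies in a multi-source status update system with dedicated and shared servers," arXiv:2410.21246, 2024.

[9] E. Erbayat, A. Maatouk, P. Zou, and S. Subramaniam, "Age of information optimization and state error analysis for correlated multi-process multi-sensor systems," arXiv:2404.08638, 2024.

[10] Y. Sun, E. Uysal-Biyikoglu, and S. Kompella, "Age-optimal updates of multiple information flows," arXiv:1801.02394, 2018.

[11] N. Akar and S. Ulukus, "Distribution of age of information in the Erlang loss system," arXiv:2609.39667, 2026.

[12] A. Bogomolnaia, H. Moulin, F. Sandomirskiy, and E. Yanovskaya, "Dividing goods or bads under additive utilities," arXiv:1608.01540, 2016.

[13] F. Sandomirskiy and E. Segal-Halevi, "Efficient fair division with minimal sharing," arXiv:1908.01669, 2019.

[14] A. D. Scott and A. D. Sokal, "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *J. Stat. Phys.*, vol. 118, 2005.

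[15] M. R. Garey and D. S. Johnson, *Computers and Intractability*. W. H. Freeman, 1979.

[16] S. C. Kochar, X. Li, and M. Shaked, "The total time on test transform and the excess wealth stochastic orders of distributions," *Adv. Appl. Probab.*, vol. 34, 2002.
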